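# Cyclic versus Acyclic Pattern Counting under Local Differential Privacy: A Dichotomy for Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Under edge local differential privacy (edge-LDP), cyclic and acyclic connected patterns obey the same worst-case error formula. We show that on sparse random graphs they behave in opposite ways. Fix a pure privacy budget and a pattern size, and draw an $N$-node graph with independent edges, each of probability at most $d/N$, where $d\ge1$. Every centered pattern count splits orthogonally into an acyclic part and a cyclic part. We prove that an edge-LDP mechanism explains at most an $O(d^2/N)$ fraction of the variance of the cyclic part, however many rounds it uses. Conversely, on $G(N,d/N)$ with known $d\le N/2$, a constant-round mechanism explains all but an $\tilde O(1/d)$ fraction of the variance of the acyclic part.

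For $1\le d\le\sqrt N$, these bounds determine the optimal root-mean-square error of every pattern count on $G(N,d/N)$, up to logarithmic factors. For triangles and $d=o(\sqrt N)$, no mechanism is asymptotically better than outputting the mean. At $d=\sqrt N$, the local error for triangles exceeds the central error by a factor of $\Omega(N^{3/4}/\log N)$.

## 1 Introduction

Analysts often judge a pattern count by how far it lies from the prediction of a random graph model. Standard tests for geometry and community structure use centered counts of short cycles in this way [8, 9]. To support such a comparison, a private estimate must resolve the random fluctuation of the count.

Under edge-LDP, each node holds its own neighbor list, and the messages of all nodes must jointly hide any single edge. Hu, Wang, and Dong [1] gave a mechanism for all acyclic patterns and asked what happens for cyclic ones. Chen and Peng [2] then settled the worst case: every connected pattern with $h$ vertices has optimal error $\tilde\Theta(\sqrt N d^{h-2})$ on graphs of maximum degree $d$. Cycles play no role in this formula.

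The formula says little about typical inputs. The triangle count of $G(N,d/N)$ fluctuates by about $d^{3/2}$ when $d\le\sqrt N$, far below the worst-case error $\sqrt N d$. The worst-case lower bound does not stop a mechanism tailored to this distribution from doing much better. This leads to our question:

*Which pattern counts of a random graph can edge-LDP measure at the scale of their own fluctuations?*

Two difficulties stand in the way of a lower bound.

**Challenge 1. Edges are shared.** Both endpoints see each edge, so the nodes' inputs are dependent. However the nodes are divided between two parties, one party sees all three edges of any given triangle.

**Challenge 2. Interaction is useful.** Multi-round aggregation measures acyclic counts almost perfectly. A lower bound must allow this while excluding cycles, and must do so for any number of rounds.

For the first challenge, we add auxiliary variables to the transcript that make one chosen node's edges exactly independent of all others. For the second, we use a conservation law for posterior second moments to show that signed sums of paths between two fixed nodes stay hidden. The random marking of [1] then lifts this from paths to all cyclic patterns.

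| Count on $G(N,d/N)$ | Standard deviation | Optimal error (this paper) | Worst case at maximum degree $d$ [2] |
|---|---|---|---|
| Tree with $k$ edges | $\sqrt N d^{k-1/2}$ | $\sqrt N d^{k-1}$ | $\sqrt N d^{k-1}$ |
| Triangle | $d^{3/2}$ | $d^{3/2}$ | $\sqrt N d$ |
| Cycle of length $g$ | $d^{g/2}+d^{g-1/2}/\sqrt N$ | $d^{g/2}+d^{g-1}/\sqrt N$ | $\sqrt N d^{g-2}$ |

*Table 1. Orders of magnitude for $1\le d\le\sqrt N$, with fixed patterns and privacy budget. Logarithmic factors are omitted.*

Our contributions, for a fixed pure privacy budget and fixed pattern size, are the following.

1. **Cyclic parts are hidden.** Suppose edges are independent with variance at most $d/N$, where $d\ge1$. Any edge-LDP transcript explains at most an $O(d^2/N)$ fraction of the variance of any weighted sum of signed cyclic subgraphs (Theorem 5.3). On $G(N,d/N)$, signed cycles of length at least four stay hidden for all $1\le d=o(N)$ (Theorem 5.4).

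2. **Acyclic parts are nearly free.** On $G(N,d/N)$ with known $1\le d\le N/2$, a centered version of the aggregation in [1] estimates the acyclic part with relative error $\tilde O(d^{-1/2})$ (Theorem 6.2).

3. **Optimal error for every pattern.** For $1\le d\le\sqrt N$ the two bounds match up to logarithmic factors (Corollary 7.1). We also obtain a local-versus-central gap larger than $\sqrt N$ and a lower bound for detecting planted triangles (Corollaries 7.2 and 7.3).

## 2 Related Work

Imola et al. [3] studied stars and triangles under edge-LDP. Eden et al. [4] proved noninteractive and interactive lower bounds for triangles, the latter by a reduction from private summation. Suppakitpaisarn et al. [5] treated general patterns in one round, and Hillebrand et al. [6] treated odd cycles under bounded degeneracy. The closest works are Hu et al. [1] and Chen and Peng [2]. The lower bounds in this line concern worst-case graphs, whereas ours hold on random graphs, with a sharp leading constant when the cyclic part dominates and $d=o(\sqrt N)$.

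Several of our tools have earlier sources. The orthogonal decomposition of graph statistics is Janson's [7]. McGregor et al. [10] analyzed two-party private inner products through the independence and unpredictability of the inputs given the transcript. Our second-moment argument is in the spirit of the gap-Hamming proofs of Vidick [11] and Sherstov [12]. The use of scores is a discrete form of the van Trees inequality [13], which Barnes et al. [14] applied to LDP. Random marking comes from [1] and descends from color-coding [15]. The dominance of tree terms in matrix iterations appears in [16, 17].

## 3 Preliminaries

### 3.1 Notations

A graph on $N$ nodes is described by bits $A_e$, one for each pair $e$ of nodes. Node $v$ holds the row $A_v=(A_{vw})_w$, and $A_{-v}$ denotes all other bits.

For a random variable, $\|X\|=(\mathbb EX^2)^{1/2}$. The Euclidean, operator, Frobenius, and nuclear norms are $|\cdot|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_*$.

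The privacy budget $\varepsilon$ and the maximum number $k$ of pattern edges are fixed, and $N$ is large. The letter $C$ denotes constants that depend only on the fixed parameters of a statement.

### 3.2 Pattern Counts on Random Graphs

Let $1\le d\le N$ and $p=d/N$. A random graph is **$d$-sparse** if its bits are independent and $\operatorname{Var}(A_e)\le p$ for every $e$. Examples are $G(N,p)$, inhomogeneous models with edge probabilities at most $p$, and any fixed graph with each pair flipped with probability $p$.

Bits of variance zero are called *fixed*. All sums below range over edge sets with no fixed bit. Conditioning on some bits fixes them and preserves $d$-sparsity.

Put
$$\chi_e=\frac{A_e-\mathbb EA_e}{\sqrt{\operatorname{Var}A_e}},\qquad \chi_S=\prod_{e\in S}\chi_e .$$
The $\chi_S$ form an orthonormal basis, so each statistic $Q$ has an expansion $\sum_Sq_S\chi_S$. Among the terms with $1\le|S|\le k$, those in which $S$ is a forest form the **acyclic part** $Q_{\rm acy}$. The others form the **cyclic part** $Q_{\rm cyc}$.

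Patterns have no isolated vertices and may be disconnected. A pattern $H$ has $v(H)$ vertices, $e(H)$ edges, and $c(H)$ components. Its count $Q_H$ is its number of copies in the graph. A **pattern statistic** is an affine combination of counts of patterns with at most $k$ edges, with coefficients that may depend on $N$ and $d$. Induced counts are included by taking $k$ large enough.

On $G(N,p)$, the **signed count** of $H$ is
$$Z_H=N^{-v(H)/2}\sum_{\phi\ \text{injective}}\chi_{\phi(H)} .$$
Signed counts of non-isomorphic patterns are orthogonal, and $\|Z_H\|=\Theta(1)$. The pattern statistics are exactly the affine combinations of the $Z_H$ with $e(H)\le k$.

### 3.3 Local Differential Privacy

In each round, a node computes a message from its row, its private randomness, and earlier messages. The transcript $\tau$ consists of all messages and any public randomness. As in [1], a mechanism is **$\varepsilon$-edge-LDP** if changing one edge changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. Any finite number of rounds is allowed. For continuous messages, likelihoods below are densities.

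We define
$$\operatorname{err}(Q)=\inf\|\widehat Q(\tau)-Q\|,$$
where the infimum is over all $\varepsilon$-edge-LDP mechanisms and estimators. They may know the distribution of the graph and use unlimited computation.

### 3.4 Useful Known Bounds

**Lemma 3.1 ([18], Theorem 2.6 and inequality (2.4)).** *On $G(N,d/N)$ with $\ln N\le d\le N/2$, the matrix $\chi=(\chi_{uv})$ with zero diagonal satisfies $\mathbb E\|\chi\|_{\rm op}^2\le CN$.*

**Lemma 3.2 (Smooth sensitivity [19]).** *Suppose the local sensitivity $\mathrm{LS}$ of a statistic changes by at most one between edge-neighboring graphs. Then a central $\varepsilon$-DP mechanism has root-mean-square error at most $C(\mathrm{LS}(G)+1)$ on every graph $G$.*

Lemma 3.1 is used only for Theorem 5.4, and Lemma 3.2 only for Corollary 7.2. All other statements are proved in Appendix A.

## 4 Path Sums under LDP

We start with paths whose two endpoints are prescribed. Throughout this section the graph is $d$-sparse.

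### 4.1 Isolating a Node

A positive function of the bits is **$K$-smooth** if flipping one bit changes it by a factor of at most $K$. A random variable $\tau$ is a **$K$-local view** if its likelihood factors as
$$F(\tau\mid A)=\prod_v f_v^\tau(A_v),$$
with every $f_v^\tau$ being $K$-smooth. This property survives conditioning on bits.

**Lemma 4.1.** *Every $\varepsilon$-edge-LDP transcript is an $e^{2\varepsilon}$-local view.*

The lower bounds use nothing else about the mechanism, so the number of rounds never enters.

A view **isolates** $v$ if no factor other than $f_v^\tau$ depends on a random bit of $A_v$. Given such a view, $A_v$ is independent of $A_{-v}$.

**Lemma 4.2.** *For any $K$-local view $\tau$ and node $v$, there is a $4K^3$-local view $(\tau,\omega)$ that isolates $v$. If $A_{vv'}$ is fixed, applying the construction twice isolates $v$ and $v'$ simultaneously.*

### 4.2 Posterior Second Moments

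A symmetric matrix $R$ is **thin** if
$$\|R\|_{\rm op}\le1,\qquad |R_{ii}|\le p,\qquad (R^2)_{ii}\le p\quad\text{for all }i.$$
If $R$ is thin, so are $R^2$ and $aR$ for $|a|\le1$.

**Lemma 4.3.** *Let $\xi=(\chi_e)_{e\in I}$, and let $\nu$ have a $K$-smooth density with respect to the prior law of these bits. Put $m=\mathbb E_\nu\xi$. Then*
$$\mathbb E_\nu[\xi\xi^\top]=D+R+P,$$
*where $D=\operatorname{diag}(\mathbb E_\nu\xi_i^2)$ has entries at most $K$, the matrix $R/C$ is thin, and $P\succeq mm^\top$.*

The matrix $P$ may have large eigenvalues. The next identity lets us replace it by $R$ on average.

**Lemma 4.4.** *Suppose that, given $\tau$, the bits in $I$ are independent of the others and have a $K$-smooth density. Let $R$ and $P$ be the matrices of Lemma 4.3 for this posterior. Every matrix $L$ that is a function of the bits outside $I$ satisfies*
$$\mathbb E\operatorname{tr}(LPL^\top)=-\mathbb E\operatorname{tr}(LRL^\top).$$

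### 4.3 Paths between Two Nodes

Let $\{u\},V_1,\dots,V_\ell$ be disjoint sets of nodes, called layers. A **path vector of length $\ell$ from $u$** is a vector $\Psi$ with entries
$$\Psi_w=\sum_{w_i\in V_i,\ w_\ell=w}\gamma(w_1,\dots,w_\ell)\,\chi_{uw_1}\chi_{w_1w_2}\cdots\chi_{w_{\ell-1}w_\ell},$$
where the weights $\gamma$ are arbitrary and deterministic. A path vector of length zero is a multiple of the coordinate vector of $u$. Vectors and matrices indexed by subsets of the nodes are padded with zeros.

**Lemma 4.5.** *For a $K$-local view $\tau$, a thin matrix $R=R(\tau)$, and a path vector $\Psi$ of fixed length,*
$$|\mathbb E\,\Psi^\top R\Psi|\le Cp\,\mathbb E|\Psi|^2 .$$

**Theorem 4.6.** *Let $\tau$ be a $K$-local view that isolates $v$. Let $\Gamma=\sum_w\chi_{vw}\Psi_w$, where $\Psi$ is a path vector of fixed length whose layers avoid $v$. Then*
$$\big\|\mathbb E[\Gamma\mid\tau,A_{-v}]\big\|^2\le Cp\,\|\Gamma\|^2 .$$

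## 5 Lower Bounds for Cyclic Patterns

### 5.1 Closing Paths into Cycles

A **surrogate** for a statistic $f$ is a random variable $\Sigma=\Sigma(A,\tau)$ with
$$\mathbb E[\Sigma\mid A]=0,\qquad \mathbb E[\Sigma\mid\tau]=\mathbb E[f\mid\tau].$$
A surrogate of small norm certifies that $\tau$ reveals little about $f$. We build surrogates from the scores
$$\sigma_e=(1-2A_e)\sqrt{\operatorname{Var}A_e}\;(\lambda_e-1),\qquad \lambda_e=\frac{F(\tau\mid A^{\oplus e})}{F(\tau\mid A)},$$
where $A^{\oplus e}$ is $A$ with bit $e$ flipped.

**Lemma 5.1.** *For a $K$-local view of a $d$-sparse graph:*

1. *$|\sigma_e|\le K^2\sqrt p$.*
2. *If each $\Gamma_e$ is a function of the bits other than $A_e$, then $\sum_e\sigma_e\Gamma_e$ is a surrogate for $\sum_e\chi_e\Gamma_e$.*
3. *If $e$ and $e'$ share no node, then $\mathbb E[\sigma_e\sigma_{e'}\mid A]=0$.*

When $e$ closes a cycle, its coefficient $\Gamma_e$ is a sum of paths between the endpoints of $e$. Theorem 4.6 then gains an extra factor $p$ on the pairs of edges that part 3 does not cover.

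**Lemma 5.2.** *Let $V_1,\dots,V_g$ be disjoint, with $3\le g\le k$. Consider a $d$-sparse graph in which only bits between cyclically consecutive layers are random. For any $K$-local view and any weights $\gamma$, the statistic*
$$f=\sum_{w_i\in V_i}\gamma(w_1,\dots,w_g)\,\chi_{w_1w_2}\cdots\chi_{w_{g-1}w_g}\chi_{w_gw_1}$$
*has a surrogate with $\|\Sigma\|^2\le C(d^2/N)\|f\|^2$.*

### 5.2 Random Marking: From Layered Cycles to All Patterns

Random marking places one cycle of each cyclic edge set on consecutive layers with constant probability. After conditioning, the remaining edges of the set become weights. Since Lemma 5.2 allows arbitrary weights, we obtain the main result.

**Theorem 5.3.** *Let the graph be $d$-sparse. For every statistic $Q$ and every $\varepsilon$-edge-LDP transcript $\tau$,*
$$\big\|\mathbb E[Q_{\rm cyc}\mid\tau]\big\|^2\le C\,\frac{d^2}{N}\,\|Q_{\rm cyc}\|^2. \tag{1}$$
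*Moreover,*
$$\operatorname{err}(Q)^2\ \ge\ \max\left\{\frac{\|Q_{\rm cyc}\|^2}{1+Cd^2/N},\ \frac{\operatorname{Var}Q}{1+Cd}\right\}. \tag{2}$$

No symmetry of $Q$ is required. The theorem covers counts weighted by public attributes and counts restricted to chosen nodes.

### 5.3 Longer Cycles in Denser Graphs

A cycle of length at least four has two edges with no common endpoint. This gives a direct two-party reduction and a wider range of degrees.

**Theorem 5.4.** *Let $H$ be a cycle of fixed length $g\ge4$. On $G(N,d/N)$ with $\ln N\le d\le N/2$, every $\varepsilon$-edge-LDP transcript satisfies*
$$\|\mathbb E[Z_H\mid\tau]\|^2\le C\sqrt{d/N}\,\|Z_H\|^2 .$$

Together with (1), this hides $Z_H$ for all $1\le d=o(N)$. The conclusion fails at $d=N/2$, where randomized response has constant correlation with every signed count.

## 6 Estimating the Acyclic Part

In this section the graph is $G(N,d/N)$ with known $1\le d\le N/2$.

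### 6.1 Non-Private Aggregation

Let $B=\chi/\sqrt N$, with zero diagonal. For a tree $T$, define
$$h_T=N^{-1/2}\sum_{\phi:V(T)\to[N]}\ \prod_{ab\in E(T)}B_{\phi(a)\phi(b)},\qquad Y_T=h_T-\mathbb Eh_T .$$
For a forest $F$, let $Y_F$ be the product of $Y_T$ over its components, and put $Y_\emptyset=1$.

The sums $h_T$ allow repeated nodes, so bottom-up aggregation computes them. Instead of preventing repetitions by marking, we correct for them afterwards.

**Lemma 6.1.** *Every fixed moment of $Y_T$ is bounded. For each fixed forest $F$, there are coefficients $a_{F,F'}=O(1)$, depending only on $F$, $F'$, $N$, and $d$, such that*
$$\Big\|Z_F-\sum_{F'}a_{F,F'}Y_{F'}\Big\|\le CN^{-1/2},$$
*where $F'$ ranges over forests with at most $e(F)$ edges.*

### 6.2 Adding Privacy

Write the pattern statistic as $Q=\mathbb EQ+\sum_Hq_HZ_H$. Choose a root for each tree with at most $k$ edges, and let $t$ be the total number of edges in these trees. Set
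$$\Lambda=(\ln N)^{2k+1},\qquad \eta=\frac{2t\Lambda}{\varepsilon\sqrt{d(1-p)}} .$$
Let $\operatorname{clip}$ be truncation to $[-\Lambda,\Lambda]$.

**Algorithm 1: Mechanism $\mathcal M_Q$.**

1. If $\eta>1$, output $\mathbb EQ$ and stop.
2. Process all trees in parallel, from the leaves upward. For each tree vertex $a$ and node $v$, set
$$x_v^{a}=\operatorname{clip}\Big(\prod_{b\text{ child of }a}y_v^{b}\Big).$$
If $a$ is not the root, node $v$ publishes
$$y_v^{a}=\sum_uB_{vu}x_u^{a}+\eta\,\zeta_v^{a},$$
where the $\zeta_v^a$ are independent Laplace variables of scale one.
3. The analyzer sets $\widehat Y_T=N^{-1/2}\sum_vx_v^{\rm root}-\mathbb Eh_T$ and forms the products $\widehat Y_F$.
4. It outputs $\mathbb EQ+\sum_Fq_F\sum_{F'}a_{F,F'}\widehat Y_{F'}$, where $F$ ranges over nonempty forests.

**Theorem 6.2.** *The mechanism $\mathcal M_Q$ uses at most $k$ rounds and is $\varepsilon$-edge-LDP on all graphs. On $G(N,d/N)$ with $1\le d\le N/2$,*
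$$\|\mathcal M_Q-Q\|\le\|Q_{\rm cyc}\|+C\,\frac{(\ln N)^{2k+1}}{\sqrt d}\,\|Q_{\rm acy}\| .$$

*Communication and computation analysis.* Each node publishes $O(1)$ numbers. To compute one, it needs the values of its neighbors and one global sum from the analyzer. On a graph with $M$ edges, $O(M+N)$ numbers are exchanged, as in [1].

## 7 Consequences

For a pattern $J$, let $\mu_J=N^{v(J)}p^{e(J)}$, which is the order of its expected count.

**Corollary 7.1.** *On $G(N,d/N)$ with $1\le d\le\sqrt N$, every pattern statistic satisfies*
$$\operatorname{err}(Q)=\tilde\Theta\big(\|Q_{\rm cyc}\|+\|Q_{\rm acy}\|/\sqrt d\big).$$
*In particular, for every pattern $H$ with at most $k$ edges,*
$$\frac{\operatorname{err}(Q_H)}{\mathbb EQ_H}=\tilde\Theta\left(\frac1{d\sqrt N}+\max_{J\subseteq H\text{ containing a cycle}}\mu_J^{-1/2}\right),$$
*where an empty maximum is zero. If $(\ln N)^{4k+3}\le d=o(\sqrt N)$, then*
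$$\frac{\operatorname{err}(Z_H)}{\|Z_H\|}\longrightarrow\begin{cases}0&\text{if $H$ is acyclic,}\\ 1&\text{if $H$ contains a cycle.}\end{cases}$$

The error target in [1] was motivated by the rule of thumb that local privacy costs a factor $\sqrt N$ over central privacy. On random graphs the cost can be polynomially larger.

**Corollary 7.2.** *Let $Q$ count triangles in $G(N,d/N)$. If $1\le d=o(\sqrt N)$, then*
$$\operatorname{err}(Q)=(1+o(1))\sqrt{d^3/6},$$
*and the constant output $\mathbb EQ$ attains this. At $d=\sqrt N$, we have $\operatorname{err}(Q)=\Theta(N^{3/4})$, while central $\varepsilon$-DP achieves error $O(\log N)$.*

The theorem also limits tests that never try to count anything. Add $m$ independent, uniformly random triangles to $G(N,d/N)$. Compare this with adding $m$ independent, uniformly random sets of three pairs.

**Corollary 7.3.** *For $1\le d\le N/2$, the acceptance probabilities of any $\varepsilon$-edge-LDP test under these two distributions differ by at most $Cm/\sqrt{Nd}$.*

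Detection therefore needs $\Omega(\sqrt{Nd})$ planted triangles. For $d=o(\sqrt N)$, this is much more than the fluctuation $\Theta(d^{3/2})$ of the triangle count.

## 8 Future Work

We have not proved that signed triangles stay hidden for $\sqrt N\le d=o(N)$. In that range, (2) loses a factor $d^2/N$, and the argument for Theorem 5.4 does not apply. Our matching upper bound is limited to $G(N,d/N)$ with known $d$ and has a polylogarithmic gap. Approximate privacy also needs a further argument, because its likelihoods need not be smooth.

## A Appendix: Proofs

### A.1 Proofs for Section 4

**Proof of Lemma 4.1.** Fix a possible transcript. The likelihood that node $v$ sends its messages, given those it has seen, is a function $f_v$ of $A_v$. Private randomness is independent across nodes, so $F=\prod_vf_v$ after absorbing the public randomness into one factor. By privacy, $F$ is positive on all graphs.

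For $e=uv$, let $a$ and $b$ be the factors by which $f_u$ and $f_v$ change when $A_e$ goes from $0$ to $1$. They depend on disjoint sets of bits, and $e^{-\varepsilon}\le ab\le e^\varepsilon$ always.

Pick any value $b_0$ of $b$. Multiply $f_u$ by $b_0^{A_e}$ and $f_v$ by $b_0^{-A_e}$. This changes neither $F$ nor the ratios for other pairs. The new ratios are $ab_0$ and $b/b_0=ab/(ab_0)$, and both lie in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Repeat for every pair. ∎

**Proof of Lemma 4.2.** For $\alpha\in[1/K,K]$, let $\theta_\alpha$ be the distribution on $\{1/(2K),2K\}$ with mean $\alpha$. Both atoms have mass at least $1/(4K^2)$.

For each $w$ with $A_{vw}$ random, write $f_w=f_w^0\,\alpha_w^{A_{vw}}$, where $f_w^0$ and $\alpha_w\in[1/K,K]$ do not depend on $A_{vw}$. Given $(A,\tau)$, draw the $\omega_w$ independently with probabilities
$$\theta_{\alpha_w}(\omega_w)\,(\omega_w/\alpha_w)^{A_{vw}} .$$
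These sum to one for both values of $A_{vw}$.

The likelihood of $(\tau,\omega)$ is obtained by replacing
$$f_v\ \text{ with }\ f_v\prod_w\omega_w^{A_{vw}},\qquad f_w\ \text{ with }\ f_w^0\,\theta_{\alpha_w}(\omega_w).$$
The first is $2K^2$-smooth. The second is $4K^3$-smooth and does not depend on $A_{vw}$.

If $A_{vv'}$ is fixed, a second application at $v'$ leaves the factor of $v$ unchanged and introduces no dependence on $A_v$ elsewhere. ∎

**Proof of Lemma 4.3.** Given the other bits, $\nu$ multiplies the prior odds of bit $i$ by some $\rho\in[1/K,K]$. Each of the two conditional probabilities is at most $K$ times its prior value, so $D_{ii}\le K$.

Let $s_i=\mathbb E_\nu[\xi_i\mid\xi_{-i}]$, and let $\pi$ be the prior mean of the bit. Then
$$|s_i|=\sqrt{\pi(1-\pi)}\,\frac{|\rho-1|}{1-\pi+\rho\pi}\le K\sqrt p .$$

Define $X_{ij}=\operatorname{Cov}_\nu(s_i,\xi_j)$. This equals $\operatorname{Cov}_\nu(\xi_i,\xi_j)$ for $i\ne j$, and $X_{ii}=\operatorname{Var}_\nu s_i\le K^2p$. Hence
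$$\operatorname{Cov}_\nu(\xi)=X+\Delta,$$
where $\Delta$ is diagonal with $\Delta_{ii}=D_{ii}-\mathbb E_\nu s_i^2\in[0,K]$. In particular, $X$ is symmetric with eigenvalues at least $-K$.

By Cauchy–Schwarz, every vector $x$ satisfies
$$(Xx)_i^2\le K^2p\;x^\top\operatorname{Cov}_\nu(\xi)\,x\le K^2p\;x^\top(X+2K)x .$$
Let $W=X^2(X+2K)^{-1}$, and take $x$ to be column $i$ of $(X+2K)^{-1}X$. The inequality becomes $W_{ii}^2\le K^2p\,W_{ii}$, so $W_{ii}\le K^2p$.

Split $X=X_0+X_1$ spectrally, with $X_1$ carrying the eigenvalues above $K$. Comparing eigenvalues gives
$$0\preceq X_1\preceq3W,\qquad X_0^2\preceq3KW,\qquad\|X_0\|_{\rm op}\le K .$$
Thus $(X_0^2)_{ii}\le Cp$ and $|(X_0)_{ii}|\le X_{ii}+(X_1)_{ii}\le Cp$.

Set $R=X_0+\Delta-D$ and $P=X_1+mm^\top$. The matrix $\Delta-D$ is diagonal with entries $O(p)$, so $R/C$ is thin. ∎

**Proof of Lemma 4.4.** The matrix $L$ is independent of $\xi$ both given $\tau$ and under the prior. Therefore
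$$\mathbb E\operatorname{tr}\big(L(D+R+P)L^\top\big)=\mathbb E|L\xi|^2=\mathbb E\|L\|_F^2 .$$
Writing $L_i$ for column $i$, we also have
$$\mathbb E\operatorname{tr}(LDL^\top)=\sum_i\mathbb E\big[\xi_i^2|L_i|^2\big]=\mathbb E\|L\|_F^2 .$$
Subtract the two identities. ∎

**Proof of Lemma 4.5.** We induct on the length $\ell$, for all $K$ at once. For $\ell=0$, the claim follows from $|R_{uu}|\le p$.

For $\ell\ge1$, write $\Psi=L\xi$, where $\xi=(\chi_{uw})_w$ and $L$ is a function of $A_{-u}$. Each column of $L$ is a path vector of length $\ell-1$ from a node of $V_1$. Each row is a path vector of length $\ell-1$ from a node of $V_\ell$, with the layers reversed. Also $\mathbb E\|L\|_F^2=\mathbb E|\Psi|^2=:s$.

Use Lemma 4.2 to extend $\tau$ to a view $\tau'$ that isolates $u$. The induction hypothesis, summed over columns or over rows, shows that every thin $S=S(\tau')$ satisfies
$$|\mathbb E\operatorname{tr}(L^\top SL)|\le Cps,\qquad|\mathbb E\operatorname{tr}(LSL^\top)|\le Cps. \tag{3}$$

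Write $\mathbb E[\xi\xi^\top\mid\tau']=D+R'+P$ as in Lemma 4.3. By conditional independence,
$$\mathbb E\,\Psi^\top R\Psi=\mathbb E\operatorname{tr}(RLDL^\top)+\mathbb E\operatorname{tr}(RLR'L^\top)+\mathbb E\operatorname{tr}(RLPL^\top).$$
We bound the absolute value of each term by $Cps$.

- The first is $\sum_i\mathbb E[L_i^\top(D_{ii}R)L_i]$. Each $D_{ii}R/C$ is thin, so the induction hypothesis applies column by column.
- The second is at most $\frac12\mathbb E(\|RL\|_F^2+\|LR'\|_F^2)$. Apply (3) with $R^2$ and $(R'/C)^2$.
- The third is at most $\mathbb E\operatorname{tr}(LPL^\top)$, because $P\succeq0$ and $\|R\|_{\rm op}\le1$. By Lemma 4.4 this equals $-\mathbb E\operatorname{tr}(LR'L^\top)$, and (3) applies. ∎

**Proof of Theorem 4.6.** Set $\Psi_w=0$ wherever $A_{vw}$ is fixed, so that $\|\Gamma\|^2=\mathbb E|\Psi|^2$. Apply Lemma 4.3 to the posterior of $A_v$. The conditional expectation of $\Gamma$ is $m^\top\Psi$, and Lemmas 4.4 and 4.5 give
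$$\mathbb E(m^\top\Psi)^2\le\mathbb E\,\Psi^\top P\Psi=-\mathbb E\,\Psi^\top R\Psi\le Cp\,\mathbb E|\Psi|^2 .\qquad∎$$

### A.2 Proofs for Section 5

**Proof of Lemma 5.1.** Flipping $e$ affects two factors of $F$, so $\lambda_e\in[K^{-2},K^2]$. This proves part 1.

Likelihoods sum to one, so $\mathbb E[\lambda_e\mid A]=1$ and $\mathbb E[\sigma_e\mid A]=0$. Fix all bits except $A_e$, and let $F_0,F_1$ be the two likelihoods. For any bounded $h$, both $\mathbb E[\chi_eh(\tau)]$ and $\mathbb E[\sigma_eh(\tau)]$ equal
$$\sqrt{\operatorname{Var}A_e}\,\sum_\tau\big(F_1(\tau)-F_0(\tau)\big)h(\tau).$$
Multiplying by $\Gamma_e$, averaging, and summing over $e$ proves part 2.

If $e$ and $e'$ share no node, they affect different factors. Then $\lambda_e\lambda_{e'}$ is the likelihood ratio for flipping both bits and has conditional mean one. Hence $\mathbb E[(\lambda_e-1)(\lambda_{e'}-1)\mid A]=0$. ∎

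**Proof of Lemma 5.2.** Write
$$f=\sum_{u\in V_1,\,v\in V_g}\chi_{uv}\Gamma_{uv},\qquad\Gamma_{uv}=\sum_w\chi_{vw}\Psi^{uv}_w,$$
where $\Psi^{uv}$ is a path vector from $u$ through $V_2,\dots,V_{g-1}$. Then $\|f\|^2=\sum\|\Gamma_{uv}\|^2$, and $\Sigma=\sum\sigma_{uv}\Gamma_{uv}$ is a surrogate.

In $\mathbb E\Sigma^2$, disjoint pairs of edges contribute zero, and equal pairs contribute at most $Cp\|f\|^2$. For $v\ne v'$, we claim that
$$\big|\mathbb E[\sigma_{uv}\sigma_{uv'}\Gamma_{uv}\Gamma_{uv'}]\big|\le Cp^2\,\|\Gamma_{uv}\|\,\|\Gamma_{uv'}\|. \tag{4}$$

Condition on all bits between $V_1$ and $V_g$, which does not affect the law of the $\Gamma$'s. Write $\lambda_{uv}=ab$ and $\lambda_{uv'}=a'b'$. Here $a,a'$ are functions of $(\tau,A_u)$, while $b$ is a function of $(\tau,A_v)$ and $b'$ of $(\tau,A_{v'})$. All four lie in $[1/K,K]$.

Given $(A,\tau)$, draw $\beta\sim\theta_b$ and $\beta'\sim\theta_{b'}$ independently, with $\theta$ as in the proof of Lemma 4.2. Their means are $b$ and $b'$, so the conditional version of the left side of (4) is at most
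$$p\,\big|\mathbb E[(a\beta-1)(a'\beta'-1)\,\Gamma_{uv}\Gamma_{uv'}]\big| .$$

The view $(\tau,\beta,\beta')$ is $4K^3$-local. Since $A_{vv'}$ is fixed, we can extend it to a $C$-local view $\tau'$ that isolates both $v$ and $v'$.

Now condition on $\tau'$ and on all bits outside these two rows. The factor $(a\beta-1)(a'\beta'-1)$ is then determined and bounded by $C$. The two rows are independent, so the conditional mean of $\Gamma_{uv}\Gamma_{uv'}$ is
$$\mathbb E[\Gamma_{uv}\mid\tau',A_{-v}]\cdot\mathbb E[\Gamma_{uv'}\mid\tau',A_{-v'}].$$
Cauchy–Schwarz and Theorem 4.6 prove (4).

The same bound holds for edges sharing their endpoint in $V_g$, by reversing the layers. Each edge shares a node with at most $2N$ others. Therefore
$$\|\Sigma\|^2\le C(p+Np^2)\|f\|^2\le C(d^2/N)\|f\|^2 .\qquad∎$$

**Proof of Theorem 5.3.** Let $f=Q_{\rm cyc}$. Split its terms according to the length $g$ of a shortest cycle of $S$. There are fewer than $k$ orthogonal groups, and surrogates add, so it suffices to build a surrogate for one group.

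For each $S$, choose an ordered shortest cycle $(w_1,\dots,w_g)$. It has no chord in $S$. Give every node an independent uniform mark in $\{0,1,\dots,g\}$, and let $V_i$ be the nodes with mark $i$.

Say that the marking $r$ *selects* $S$ if each $w_i$ has mark $i$ and all other vertices of $S$ have mark $0$. This has probability $\pi_S\ge(k+1)^{-2k}$. Put
$$f^r=\sum_{S\text{ selected}}\frac{q_S}{\pi_S}\chi_S .$$
Then $\mathbb E_rf^r=f$ and $\mathbb E_r\|f^r\|^2\le C\|f\|^2$.

Fix $r$, and condition on all bits that do not join cyclically consecutive layers among $V_1,\dots,V_g$. In a selected set, only the edges of the chosen cycle remain random. Lemma 5.2 thus gives a surrogate for $f^r$ under each such conditioning. These combine into a surrogate $\Sigma^r$ with $\|\Sigma^r\|^2\le C(d^2/N)\|f^r\|^2$.

By Jensen's inequality, $\Sigma=\mathbb E_r\Sigma^r$ is a surrogate for $f$ with
$$\|\Sigma\|^2\le C(d^2/N)\|f\|^2 .$$
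Since $\mathbb E[f\mid\tau]=\mathbb E[\Sigma\mid\tau]$, this proves (1).

For (2), take $f=Q_{\rm cyc}$ with its surrogate, and let $\widehat Q(\tau)$ be any estimator of finite error. The two defining properties of a surrogate give
$$\mathbb E[(Q-\widehat Q)(f-\Sigma)]=\mathbb E[Qf]=\|f\|^2,\qquad\|f-\Sigma\|^2=\|f\|^2+\|\Sigma\|^2 .$$
If $f\ne0$, Cauchy–Schwarz yields
$$\|Q-\widehat Q\|^2\ge\frac{\|f\|^4}{\|f\|^2+\|\Sigma\|^2}. \tag{5}$$
This is the first bound.

For the second, take $f=Q-\mathbb EQ$ and assign each nonempty $S$ to one of its edges. This writes $f=\sum_e\chi_e\Gamma_e$ with $\sum_e\|\Gamma_e\|^2=\|f\|^2$. Lemma 5.1 gives a surrogate with $\|\Sigma\|^2\le2NK^4p\|f\|^2$, and (5) applies again. ∎

**Proof of Theorem 5.4.** Mark the nodes uniformly in $\{1,\dots,g\}$. Let $X_i$ be the block of $\chi$ between $V_i$ and $V_{i+1}$, with indices taken cyclically, and put $f=\operatorname{tr}(X_1\cdots X_g)$. Then $Z_H$ is the average of $g^gN^{-g/2}f$ over markings. It suffices to prove $\|\mathbb E[f\mid\tau]\|^2\le C\sqrt p\,N^g$ for each marking.

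Condition on all bits outside $X_1$ and $X_3$, and let $x,y$ list the entries of these two blocks. Then $f=x^\top Ly$ with
$$\|L\|_{\rm op}\le\prod_{i\ne1,3}\|X_i\|_{\rm op}.$$
No node sees both blocks. Given $\tau$, they are therefore independent with $K^2$-smooth densities.

Write their posterior second moments as $M_x=D_x+R_x+P_x$ and $M_y=D_y+R_y+P_y$. Lemma 4.4, applied to the row vector $(Ly)^\top$, gives
$$\mathbb E(m_x^\top Lm_y)^2\le\mathbb E\operatorname{tr}(P_xLM_yL^\top)=-\mathbb E\operatorname{tr}(R_xLM_yL^\top).$$

A thin $n\times n$ matrix has nuclear norm at most $\sqrt n\cdot\sqrt{np}$. Hence $\|R_x\|_*$ and $\|R_y\|_*$ are at most $C\sqrt p\,N^2$. The part $D_y+R_y$ of $M_y$ has bounded operator norm, so it contributes at most $C\sqrt p\,N^2\|L\|_{\rm op}^2$. The part $P_y$ contributes at most
$$C\,\mathbb E\operatorname{tr}(LP_yL^\top)=-C\,\mathbb E\operatorname{tr}(LR_yL^\top)\le C\sqrt p\,N^2\|L\|_{\rm op}^2 .$$

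The blocks are independent, so Lemma 3.1 gives $\mathbb E\|L\|_{\rm op}^2\le CN^{g-2}$. Jensen's inequality removes the conditioning. ∎

### A.3 Proofs for Section 6

We repeatedly use $|B_e|\le1$, $\mathbb EB_e=0$, and $\mathbb EB_e^2=1/N$. These imply $|\mathbb EB_e^j|\le1/N$ for all $j\ge1$.

**Proof of Lemma 6.1.** For a loopless multigraph $M$, let $U_M$ be the sum of $\prod_{e\in E(M)}B_{\phi(e)}$ over injective maps $\phi$. Put $U_\emptyset=1$. For a pattern $H$,
$$N^{-c(H)/2}U_H=N^{-(e(H)-v(H)+c(H))/2}Z_H. \tag{6}$$
The factor on the right is one for forests and at most $N^{-1/2}$ otherwise. Call a statistic *tame* if it is a linear combination of boundedly many terms $N^{-c(H)/2}U_H$ of bounded size, with bounded coefficients.

*Removing multiple edges.* Since $B_e$ takes two values, $B_e^j=\alpha_j+\beta_jB_e$ with
$$\alpha_j=\mathbb EB_e^j,\qquad \beta_j=N\,\mathbb EB_e^{j+1}.$$
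Thus $|\alpha_j|\le1/N$ and $|\beta_j|\le1$. Each multiple edge is either deleted at a cost of at most $1/N$ or made simple at a cost of at most one.

Suppose deleting $b$ edges from a connected component leaves $i$ isolated vertices and $c'$ other components. Then $i+c'\le b+1$. Summing over the isolated vertices, this component contributes a coefficient of absolute value at most
$$N^{i-b}\le N^{1-c'}. \tag{7}$$

*Each $Y_T$ is tame.* We have $h_T=N^{-1/2}\sum_MU_M$, summed over the loopless quotients $M$ of $T$. These are connected. By (7), a nonempty $H$ receives a coefficient $O(N^{1/2-c(H)})=O(N^{-c(H)/2})$. Centering removes the empty pattern.

*Products of tame statistics are tame.* The product $U_HU_{H'}$ is a sum of $U_M$ over the ways of overlapping $H$ and $H'$. Each original component carries a factor $N^{-1/2}$. An untouched component is simple and keeps this factor. Any other component of $M$ contains at least two original components. By (7), its coefficient is at most $N^{-1}N^{1-c'}\le N^{-c'/2}$, as required.

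A tame statistic has bounded mean, so all fixed moments of $Y_T$ are bounded.

*Inversion.* The terms of $Y_F$ with exactly $e(F)$ edges come from maps of $F$ that are injective on edges. Those that are also injective on vertices give $Z_F$. The others give terms $N^{-(v(F)-v(H))/2}Z_H$ with $v(H)<v(F)$. Together with tameness and (6), this shows
$$Y_F=Z_F+\sum_{F'\text{ forest},\ e(F')<e(F)}O(1)\,Z_{F'}+\rho_F,\qquad\|\rho_F\|=O(N^{-1/2}),$$
where $Z_\emptyset=1$. Induction on $e(F)$ inverts this triangular system. ∎

**Proof of Theorem 6.2.** Given earlier messages, one edge affects $2t$ published numbers, each by at most $\Lambda/\sqrt{d(1-p)}$. The Laplace mechanism and composition give $\varepsilon$-edge-LDP. Every tree has height at most $k$, which bounds the number of rounds.

If $\eta>1$, the error of $\mathbb EQ$ is at most $\|Q_{\rm cyc}\|+\eta\|Q_{\rm acy}\|$, as claimed. So assume $\eta\le1$, and first run the algorithm without clipping.

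Each $x_v^a$ then expands into at most $2^k$ terms, one for each connected subtree with top vertex $a$. A term sums products of entries of $B$ over the maps of that subtree sending $a$ to $v$. Every child $b$ cut off from the subtree contributes a factor $\eta\zeta^b$ at the image of its parent.

*Clipping is rare.* Expand $\mathbb E(x_v^a)^n$ for even $n$, and group the maps by their pattern of coinciding nodes. There are at most $(kn+1)^{kn+1}$ such patterns.

A pattern with $j$ distinct edges is connected and contains $v$, so it has at most $N^j$ placements. The edge factors of each placement have expectation at most $N^{-j}$ in absolute value. The noise factors contribute at most $(kn)!$. Hence
$$\mathbb E(x_v^a)^n\le(Cn^{2k})^n .$$
Take $n=2\lceil\ln N\rceil$. Markov's inequality and a union bound show that the clipped and unclipped runs coincide except with probability $N^{-\omega(1)}$. Both runs have polynomially bounded fixed moments, so clipping changes the bounds below by $N^{-\omega(1)}$.

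*The noise is small.* Without clipping, $\widehat Y_T-Y_T$ is $N^{-1/2}$ times the sum, over $v$, of the terms of $x_v^{\rm root}$ that contain noise. Expand a fixed even moment of order $n$.

If one of the $n$ subtrees shares no node with the others, one of its noise variables occurs exactly once, and the expectation vanishes. So only unions with at most $n/2$ components contribute. A union with $j$ distinct edges has at most $N^{j+n/2}$ placements, each with expectation $O(\eta^nN^{-j})$. Therefore
$$\mathbb E(\widehat Y_T-Y_T)^n\le C\eta^n .$$

Hölder's inequality and the bounded moments of $Y_T$ give $\|\widehat Y_F-Y_F\|\le C\eta$. By Lemma 6.1, each $Z_F$ is estimated with error $C(\eta+N^{-1/2})\le C\eta$. Finally, orthogonality gives $\sum_F|q_F|\le C\|Q_{\rm acy}\|$, and the triangle inequality completes the proof. ∎

### A.4 Proofs for Section 7

**Proof of Corollary 7.1.** The first and last statements follow from (2) and Theorem 6.2.

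For $Q_H$, substitute $A_e=p+\sqrt{p(1-p)}\,\chi_e$ in each copy of $H$. All contributions are positive, and the coefficient of $Z_J$ for $J\subseteq H$ is
$$\Theta\big(N^{v(H)-v(J)/2}\,p^{e(H)-e(J)/2}\big)=\Theta\big(\mu_H/\sqrt{\mu_J}\big).$$
A nonempty forest has $\mu_J=N^{c(J)}d^{e(J)}\ge Nd$, with equality for a single edge. So the acyclic part has norm $\Theta(\mu_H/\sqrt{Nd})$, and the formula follows. ∎

**Proof of Corollary 7.2.** For triangles,
$$\|Q_{\rm cyc}\|^2=\binom N3p^3(1-p)^3,\qquad\|Q_{\rm acy}\|^2=O(d^5/N).$$
Inequality (2) gives both lower bounds, and the constant output gives both upper bounds.

The local sensitivity of $Q$ is the largest number of common neighbors of two nodes. It changes by at most one per edge. At $d=\sqrt N$, each such number is binomial with mean at most one, so a Chernoff bound gives $\mathbb E\,\mathrm{LS}^2=O(\log^2N)$. Apply Lemma 3.2. ∎

**Proof of Corollary 7.3.** Replace the $m$ added sets one at a time, conditioning on the other $m-1$. Let $\varphi(A)=\sum_S\varphi_S\chi_S$ be the acceptance probability on the union of $A$ with those other sets. This is an $\varepsilon$-edge-LDP test of $A$, and $\|\varphi\|\le1$. By (1),
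$$\|\varphi_{\rm cyc}\|^2=\mathbb E[\mathbf 1_{\rm accept}\,\varphi_{\rm cyc}]\le\|\mathbb E[\varphi_{\rm cyc}\mid\tau]\|\le C\frac d{\sqrt N}\|\varphi_{\rm cyc}\| .$$
Hence $\|\varphi_{\rm cyc}\|\le Cd/\sqrt N$.

Adding a set $X$ of pairs gives acceptance probability
$$\sum_{S\subseteq X}\Big(\frac{1-p}p\Big)^{|S|/2}\varphi_S .$$
The terms with $|S|\le1$ have the same mean under both laws of $X$.

Suppose each of $n$ sets of size $j$ lies in $X$ with probability $O(1/n)$. By Cauchy–Schwarz, their total contribution is at most $Cp^{-j/2}n^{-1/2}$ times the Euclidean norm of their coefficients. There are three cases:

- Subsets of size $j\in\{2,3\}$ of a uniform three-set contribute $O((Nd)^{-j/2})$.
- Two-edge paths in a uniform triangle contribute $O(1/(d\sqrt N))$.
- The triangle itself contributes $O(d^{-3/2})\,\|\varphi_{\rm cyc}\|=O(1/\sqrt{Nd})$.

Each replacement therefore changes the acceptance probability by $O(1/\sqrt{Nd})$. Sum over the $m$ replacements. ∎
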